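\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Universality of Haar Version Spaces\\ and the Cost of Counting Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\raggedbottom
\maketitle

\begin{abstract}
A set of observed modified-Haar coefficients leaves a version space of
consistent Boolean functions.  Thornton recently showed that its size can be
computed in $\tilde O(N^2)$ bit operations, where $N$ is the length of the
truth table, and gave product formulas for special coefficient sets.  This
paper establishes limits on improving those results.  The main theorem is an
unconditional construction.  Every table of $L$ nonnegative $b$-bit integers
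occurs as the weight distribution of a Haar version space, laid out along an
arithmetic progression, with $N=O(M\log^{10}M)$ for $M=Lb$.  This is optimal
up to the logarithmic factor.  In particular, every nonnegative integer of at
most $cN/\log^{10}N$ bits, for a constant $c>0$, is the size of a version
space.  The construction yields a lower bound matching Thornton's algorithm:
exact counting has no $O(N^{2-\eps})$ algorithm unless the models of
polynomial-size branching programs, and hence of CNF formulas of unbounded
width, can be counted exponentially faster than by exhaustive search.  The
refuted exponential time hypotheses are not used.  Finally, when the
coefficients are given as a short list, it is NP-hard to distinguish a version
space of one function from one of at least $2^{N-N^{\eps}}$ functions, even if
a consistent function is supplied as a decision tree.
\end{abstract}

\section{Introduction}
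\label{sec:intro}

\IEEEPARstart{A}{n} exact algorithm for a counting problem leaves two
questions behind.  One is whether the counts have structure that the algorithm
has not noticed.  The other is whether the running time belongs to the problem
or only to the algorithm.  The questions are linked, because a problem whose
counts can be made to spell out arbitrary data can usually be made to compute
with that data as well.

This paper takes up both questions for the counting problem that underlies
probabilistic equivalence checking with the Haar transform.

\subsection{The Count and Its Cost}

Let $C$ assign values to some modified-Haar coefficients of a function of $n$
variables, let $N=2^n$, and let $k(C)$ be the number of Boolean functions
having those values.  These functions form the \emph{version space} of $C$.
Thornton, Drechsler and G\"unther posed the problem of computing
$k(C)$~\cite{tdg2002}, and Thornton solved it by a recursion on the tree of
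dyadic blocks~\cite{thornton2026}.  The recursion uses $O(N\log^2N)$
arithmetic operations, but on long integers, and its cost in bit operations is
$\tilde O(N^2)$.  When $C$ is ancestor-closed, $k(C)$ is a product of binomial
coefficients.

There appears to be room for improvement in three directions.  The closed
forms suggest that $k(C)$ is always a highly structured number.  The input and
output have only $\tilde O(N)$ bits, which suggests a near-linear algorithm.
And a checker typically observes few coefficients, so one would like at least
an estimate of the entropy $\log k(C)$ in time polynomial in $n$ and $|C|$.

\subsection{Three Limits}

The first result is \textbf{universality}, and it is unconditional.  The
recursion carries at each block a \emph{census}, the number of consistent
fillings of each weight.  Theorem~\ref{thm:univ} shows that every table of $L$
nonnegative $b$-bit integers is a census, up to an affine change of index, on
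a block of $O(M\log^{10}M)$ cells, where $M=Lb$.  Some tables need $\Omega(M)$
cells.  As a result, every nonnegative integer below $2^{cN/n^{10}}$ equals
$k(C)$ for some $C$, for a constant $c>0$ and all large $n$.

The second is a \textbf{conditional quadratic lower bound}.
Theorem~\ref{thm:pairs} packs $L^2$ evaluations of a small branching program
into one count with $N$ nearly linear in $L$.  An $O(N^{2-\eps})$ algorithm
for $k(C)$ would therefore count the models of a polynomial-size branching
program on $m$ variables in time $2^{(1-\eps/2)m}m^{O(1)}$.  It would give the
same saving for key counting, the other application in~\cite{thornton2026}, on
every locked netlist of logarithmic depth.

The third is \textbf{hardness for few coefficients}.  Theorem~\ref{thm:gap}
shows that, unless $\mathrm P=\mathrm{NP}$, no algorithm polynomial in $n$ and
$|C|$ distinguishes entropy $0$ from entropy at least $N-N^\eps$, for any
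fixed $\eps>0$.

Section~\ref{sec:haar} fixes notation and reviews earlier work.
Section~\ref{sec:calc} develops the rules from which the constructions are
built.  Sections~\ref{sec:univ}, \ref{sec:quad} and~\ref{sec:few} prove the
three results, and Section~\ref{sec:disc} discusses their scope.

\section{Censuses of the Modified Haar Transform}
\label{sec:haar}

\subsection{Weights, Patterns and Censuses}

Logarithms are to base two, intervals are sets of integers, and $\tilde O$
hides polylogarithmic factors.  Running times refer to a random-access machine
with logarithmic word length.  We write $\one_S$ for the indicator of
$S\subseteq\Z$, $\delta_a$ for $\one_{\{a\}}$, $F\ast G$ for convolution on
$\Z$, and $F\cdot G$ for the pointwise product.

The \emph{block tree} is obtained by halving the truth table repeatedly.  A
block of $2^h$ cells has \emph{height} $h$, and the \emph{weight} of a filling
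of the block is its number of ones.  In the encoding of~\cite{thornton2026},
$H_0=N-2w$, where $w$ is the total weight.  The coefficient at an internal
node is $-2(w_L-w_R)$, where $w_L$ and $w_R$ are the weights of its children.
Conditioning that coefficient thus prescribes the \emph{difference} $w_L-w_R$.

A \emph{pattern} is a block with integer differences prescribed at some of its
internal nodes.  It is a coefficient set that omits $H_0$.  Its \emph{census}
$c(w)$ is the number of consistent fillings of weight $w$, so its version
space has size $\sum_w c(w)$.  In these terms the recursion
of~\cite[Thm.~1]{thornton2026} has two cases.  If the root is unconditioned,
then
\begin{equation}
c=c_L\ast c_R.
\label{eq:free}
\end{equation}
If the root has difference $d$, then
\begin{equation}
c(2w-d)=c_L(w)\,c_R(w-d),
\label{eq:cond}
\end{equation}
and $c$ vanishes at integers of the other parity.

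\subsection{Lineage and Past Results}

The closest earlier work is~\cite{thornton2026} itself, which shows that
counting becomes $\#\mathrm P$-hard for laminar systems with large
coefficients or with many constraints on one support.  Both examples lie
outside the Haar system.  We know of no earlier lower bound inside it.

On supports, \eqref{eq:free} is a sumset and \eqref{eq:cond} is an
intersection followed by a doubling.  Expressions over sets of integers were
studied by Stockmeyer and Meyer~\cite{sm1973} and by McKenzie and
Wagner~\cite{mw2007}.  Editing digits by adding a set and filtering the result
with an intersection is a technique of Je\.z and Okhotin~\cite{jo2011}, and
Section~\ref{sec:calc} uses it.  The additional difficulty here is that every
operation doubles the truth table, so near-linear size permits almost no
wasted depth.  Which integers a counting function attains on small instances
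is a question treated for several other problems by Chan and
Pak~\cite{chanpak2024}.

Basing quadratic lower bounds on branching programs, through a problem about
pairs and a recursive halving of the program, is due to Abboud, Hansen,
Vassilevska Williams and Williams~\cite{ahvw2016}.  It extends the
split-and-list reduction of Williams~\cite{williams2005}.  Feng and Jin point
to $(\max,+)$-convolution as an obstacle to convolving very large counts
quickly~\cite{fengjin2024}.  That problem now has a truly subquadratic
algorithm on polynomially bounded integers~\cite{avw2026}, so it cannot
explain a quadratic cost here.

The choice of hypothesis needs care, since the exponential time hypothesis and
its strong form were refuted in 2026 by algorithms for fixed clause width.
The hypothesis of Cygan et al.~\cite{cygan2016} concerns unbounded width.  It
states that for no $\eps>0$ can satisfiability of a CNF formula $\varphi$ on
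$m$ variables be decided in time $2^{(1-\eps)m}|\varphi|^{O(1)}$, and it
remains open~\cite[Sec.~1.2]{mit2026}.  We call it the \emph{CNF hypothesis}.
Our quadratic bound follows from it, and also from the weaker assumption that
no such saving is possible for counting the models of branching programs.

\section{A Calculus of Censuses}
\label{sec:calc}

A conditioned node spreads a census out by a factor of two.  We therefore
split the height of a pattern into a part that measures range and a part that
measures spacing.

Let $r\ge0$ and $\sigma\ge1$ be integers.  A function $F:\Z\to\Z_{\ge0}$ has
\emph{type} $(r,\sigma)$ if its support lies within $2^r$ consecutive integers
and there are a pattern of height $r+\sigma$ and an integer \emph{offset} $o$
such that
\[
c(o+2^\sigma x)=F(x)\quad\text{for all }x\in\Z,
\]
with $c=0$ outside $o+2^\sigma\Z$.

\subsection{Elementary Patterns and Rules}

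Three patterns are used throughout.
\begin{itemize}
\item A \emph{rigid} block of height $h\ge1$ has difference $2^{h-1}$ at its
root.  It has exactly one filling.
\item A \emph{switch} has difference $0$ at every internal node of its
leftmost path.  By induction, its only fillings are all zeros and all ones.
\item A \emph{flat} block is cut, by unconditioned nodes, into switches of
heights $r+\sigma-1,\dots,\sigma$ and one rigid block of height $\sigma$.  By
uniqueness of binary expansion, it shows that $\one_{[0,2^r)}$ has type
$(r,\sigma)$.
\end{itemize}

\begin{lemma}[Rules]
\label{lem:rules}
The function $\delta_0$ has every type, and $\delta_0+\delta_{2^i}$ has type
$(i+1,1)$.  If $F$ and $G$ have type $(r,\sigma)$, then:
\begin{enumerate}
\item[(a)] every translate of $F$ has type $(r,\sigma)$;
\item[(b)] $F\ast G$ has type $(r+1,\sigma)$;
\item[(c)] $F\cdot G$ has type $(r,\sigma+1)$;
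\item[(d)] $F$ has types $(r+1,\sigma)$ and $(r,\sigma+1)$;
\item[(e)] if $\sigma\ge2$, the \emph{stretch} of $F$, which equals $F(x)$ at
$2x$ and vanishes at odd integers, has type $(r+1,\sigma-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A rigid block gives $\delta_0$.  A switch beside a rigid block, both of height
$i+1$, gives $\delta_0+\delta_{2^i}$.  For (a), change the offset.  For (b),
join the two patterns at an unconditioned root and apply~\eqref{eq:free}.  For
(c), join them with difference $o_F-o_G$.  The children must then have weights
$o_F+2^\sigma x$ and $o_G+2^\sigma x$ for one and the same $x$, and the total
is $o_F+o_G+2^{\sigma+1}x$.  For (d), convolve with $\delta_0$, or multiply by
a translate of $\one_{[0,2^r)}$ covering the support of $F$.  For (e), keep
the pattern and its offset.  The support condition is immediate in each case.
\end{proof}

We use (d) without comment to bring functions to a common type.  With a
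balanced tree, a convolution of $t$ functions adds $\lceil\log t\rceil$ to
$r$, and a product of $t$ functions adds $\lceil\log t\rceil$ to $\sigma$.

\begin{lemma}[Merging]
\label{lem:merge}
Let $S_1,\dots,S_t\subseteq[0,2^\rho)$ and $a\ge2^\rho$.  If every
$\delta_0+\one_{a+S_i}$ has type $(r,\sigma)$, with $r\ge\rho$, then
$\sum_i\one_{S_i}$ has type $(r+\lceil\log t\rceil,\sigma+1)$.
\end{lemma}

\begin{proof}
Convolve the $t$ functions and multiply by $\one_{[a,a+2^\rho)}$.  The terms
that survive are those in which exactly one factor contributes a nonzero
point.  Translate by $-a$.
\end{proof}

\subsection{The Bits of a Weight as Variables}

Identify $x\in[0,2^\rho)$ with its binary digits $x_0,\dots,x_{\rho-1}$.  For
a set $J\subseteq[0,\rho)$ of positions, let $\bar J$ be its complement, and
let $U_J$ be the indicator of those $x$ whose ones all lie in $J$.  It is the
convolution of the functions $\delta_0+\delta_{2^j}$ for $j\in J$.  Taking
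these in increasing order shows inductively that $U_{J\cap[0,j)}$ has type
$(j+1,1)$, so $U_J$ has type $(\rho+1,1)$.  A \emph{subcube} is a subset of
$[0,2^\rho)$ obtained by fixing some bits.

\begin{lemma}[Clauses and subcubes]
\label{lem:cnf}
Let $\rho,t\ge1$.
\begin{enumerate}
\item[(a)] The indicator of the models of a CNF formula with $t$ clauses on
$\rho$ bits has type $(\rho+3,\,3+\lceil\log t\rceil)$.
\item[(b)] A sum of $t$ indicators of subcubes of $[0,2^\rho)$ has type
$(\rho+4+\lceil\log t\rceil,\,5+\lceil\log\rho\rceil)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\one_{[1,2^\rho)}$ is the product of two translates of
$\one_{[0,2^\rho)}$, so it has type $(\rho,2)$.  Its convolution with
$\delta_{-2^\rho}+\delta_0$ is the indicator $I$ of $0<|x|<2^\rho$, and has
type $(\rho+2,2)$.

A tautological clause is $\one_{[0,2^\rho)}$.  Any other clause, on the
positions $J$, is falsified by exactly one point $p$ in the support of $U_J$.
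The translate of $I$ by $p$, multiplied by $U_J$, is $U_J-\delta_p$.
Convolving with $U_{\bar J}$ gives the indicator of the clause, with type
$(\rho+3,3)$.  Multiply the clauses together.

(b) For a subcube $Q$, the set $\{0\}\cup(2^\rho+Q)$ is defined on $\rho+1$
bits by at most $2\rho$ clauses: $x_j\Rightarrow x_\rho$ for $j<\rho$, and
$x_\rho\Rightarrow\ell$ for each literal $\ell$ defining $Q$.  By (a), its
indicator has type $(\rho+4,4+\lceil\log\rho\rceil)$.  Apply
Lemma~\ref{lem:merge}.
\end{proof}

\begin{lemma}[Summing out bits]
\label{lem:sum}
Let $F$ be supported on $[0,2^\rho)$ and have type $(r,\sigma)$ with $r>\rho$.
Put $F_J(x)=\sum_u U_J(u)F(x+u)$ when $U_{\bar J}(x)=1$, and $F_J(x)=0$
otherwise.  Then $F_J$ has type $(r+1,\sigma+1)$.  The function $F_J\ast U_J$,
which repeats this sum at every setting of the bits in $J$, has type
$(r+2,\sigma+1)$.
\end{lemma}

\begin{proof}
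The reflection $x\mapsto U_J(-x)$ is a translate of $U_J$.  Convolve $F$ with
it and multiply by $U_{\bar J}$ to obtain $F_J$.
\end{proof}

\subsection{Large Multiplicities}

The last ingredient supplies exponentially large values while keeping $\sigma$
constant.

\begin{lemma}[Exponential weights]
\label{lem:exp}
Let $0\le\beta\le\rho$.  The function that equals $2^{\,x\bmod2^\beta}$ on
$[0,2^\rho)$ and vanishes elsewhere has type $(\rho+3,2)$.
\end{lemma}

\begin{proof}
Let $W_i=\delta_0+2^{2^i}\delta_{2^i}$.  With $X=\delta_0+\delta_1$ we have
$W_0=(X\ast X)\cdot X$, of type $(2,2)$.  Since $W_{i+1}$ is the stretch of
$W_i\cdot W_i$, each $W_i$ has type $(i+2,2)$.  Put $E_0=\delta_0$ and
$E_{i+1}=E_i\ast W_i$.  By induction, $E_i$ has type $(i+2,2)$, equals $2^x$
on $[0,2^i)$ and vanishes elsewhere.  The required function is
$E_\beta\ast U_{[\beta,\rho)}$.
\end{proof}

\section{Every Table is a Census}
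\label{sec:univ}

\subsection{Arbitrary Sets}

The central step is to store an arbitrary subset of $[0,2^\rho)$ in little
more than $2^\rho$ cells.  Listing its points by Lemma~\ref{lem:cnf}(b) can
take about $4^\rho$ cells.  Splitting the set in two and recursing does not
suffice either, because the control needed to join the halves costs a constant
factor at each of $\rho$ levels.

The remedy is to convolve and to multiply $q\approx\rho$ functions at a time,
with $q-1$ of them carrying data and one carrying all the control.  A
convolution adds a leading base-$q$ digit to the index, and a product adds a
trailing digit.  The price is that one digit value, whose place the control
occupies, cannot be used.  But an index has fewer than $q$ digits, so every
index avoids some value.

\begin{proposition}[Arbitrary sets]
\label{prop:sets}
For every $\rho\ge2$ there are $r\ge\rho+3$ and $\sigma\ge2$, with
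$r+\sigma\le\rho+10\log\rho+O(1)$, such that $\one_S$ has type $(r,\sigma)$
for every $S\subseteq[0,2^\rho)$.
\end{proposition}

\begin{proof}
Put
\begin{gather*}
g=\lceil\log(\rho+3)\rceil,\qquad q=2^g,\qquad
\lambda=\lceil\rho/(2g)\rceil,\\
r_0=5g+6,\qquad \sigma_0=5+\lceil\log(\rho+5g+1)\rceil .
\end{gather*}
Then $2\lambda<q$ and $\rho\le2\lambda g<\rho+2g$.  The letters $i,j,l,t,v$
denote digits in $[0,q)$.  Fix $v$.  Let $D_e$ consist of the integers in
$[0,q^{2e})$ none of whose $2e$ base-$q$ digits equals $v$, so that
$D_0=\{0\}$.

\emph{Claim.}  For $0\le e\le\lambda$, every $S\subseteq D_e$ and every $t$,
the function
\begin{equation}
\delta_0+\one_{(q^2+t)q^{2e+1}+S}
\label{eq:claim}
\end{equation}
has type $(r_0+2eg,\ \sigma_0+g)$.

For $e=0$ the function is a sum of at most two point masses in
$[0,2^{3g+1})$, and Lemma~\ref{lem:cnf}(b) applies.  Suppose the claim holds
for some $e<\lambda$, and let $S\subseteq D_{e+1}$ and $t$ be given.  Write
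\begin{gather*}
P=q^{2e+2},\qquad a=(q^2+t)qP,\\
a_j=(q^2+j)P,\qquad b_{ij}=jq^{2e+1}+i .
\end{gather*}
The goal is $\delta_0+\one_{a+S}$.

\emph{The data.}  For $i,j\ne v$ let
$S_{ij}=\{x\in D_e: b_{ij}+qx\in S\}$.  This records the members of $S$ with
trailing digit $i$ and leading digit $j$.  Apply the claim to $S_{ij}$, with
$j$ in place of $t$, and stretch $g$ times.  The result is
\[
F_{ij}=\delta_0+\one_{a_j+qS_{ij}},
\]
of type $\tau=(r_0+(2e+1)g,\ \sigma_0)$.

\emph{The control.}  Let $Y_l=\{y\in[0,P):y\equiv l\pmod q\}$.  For $i\ne v$
put
\begin{align*}
K_i&=\delta_0+\sum_{l\ne i}\one_{a+Y_l}
      +\sum_{j\ne v}\delta_{a+b_{ij}-a_j},\\
Z&=\delta_0+\sum_{l\ne v}\one_{a+Y_l}.
\end{align*}
Since $P$ divides $a$ and $a>a_j$, each of these is a sum of fewer than $2q$
subcube indicators in $[0,2q^3P)$.  That interval uses
$(2e+5)g+1\le\rho+5g+1$ bits.  By Lemma~\ref{lem:cnf}(b), $K_i$ and $Z$ have
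type $((2e+6)g+6,\sigma_0)$, which is $\tau$.

\emph{The assembly.}  Let $G_i$ be the convolution of $K_i$ with the $q-1$
functions $F_{ij}$, $j\ne v$, and put
\[
G=Z\cdot\prod_{i\ne v}G_i .
\]
Each convolution has exactly $q$ factors, and so does the product.  Hence $G$
has type $(r_0+2(e+1)g,\sigma_0+g)$.  It remains to show that
$G=\delta_0+\one_{a+S}$.

Because of $Z$, only the arguments $0$ and $a+y$ with $y\in[0,P)$ matter.
Every factor of $G_i$ is supported on nonnegative integers and equals $1$ at
$0$, so $G(0)=1$.

A term of $G_i(a+y)$ chooses one point from each factor.  Call $F_{ij}$
\emph{active} if its point is nonzero.  That point then lies in
$[q^2P,(q^2+q)P)$.  There are three cases for the point chosen from $K_i$.
\begin{enumerate}
\item It is $0$.  The total is below $(q-1)(q^2+q)P<q^3P\le a$, so nothing is
contributed.
\item It lies in $a+Y_l$ with $l\ne i$.  An active factor would raise the
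total to at least $a+P$.  This case therefore contributes $1$ if
$y\not\equiv i\pmod q$, and $0$ otherwise.
\item It is $a+b_{ij}-a_j$.  With no active factor the total is below $a$.
With two or more it is at least $a+2q^2P-a_j\ge a+P$.  If $F_{ij'}$ alone is
active, the total is
\[
a+(j'-j)P+(b_{ij}+qx),\qquad x\in S_{ij'}.
\]
Here $0\le b_{ij}+qx<P$, so the total lies in $[a,a+P)$ exactly when $j'=j$.
Since $y$ determines $j$ and $x$, this case contributes $1$ if
$y\equiv i\pmod q$ and $y\in S$, and $0$ otherwise.
\end{enumerate}
Thus $G_i(a+y)$ equals $\one_S(y)$ when $y\equiv i$, and equals $1$ otherwise.
If $y\not\equiv v$, it follows that $G(a+y)=\one_S(y)$.  If $y\equiv v$, then
$Z(a+y)=0$ and $y\notin S$.  The claim is proved.

\emph{All indices.}  Now let $S\subseteq[0,2^\rho)$ be arbitrary.  Written
with $2\lambda<q$ digits, every member of $S$ omits some digit value.
Partition $S$ into $q$ sets according to the least omitted value $v$.  Apply
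the claim to each, with $e=\lambda$ and $t=0$, and combine the results by
Lemma~\ref{lem:merge}.  This gives $\one_S$ the type
$(\rho+8g+6,\ \sigma_0+g+1)$.  Both $g$ and $\sigma_0$ are $\log\rho+O(1)$.
\end{proof}

\subsection{Arbitrary Tables}

\begin{theorem}[Universality]
\label{thm:univ}
Let $T(0),\dots,T(L-1)$ be integers in $[0,2^b)$, and let $M=Lb\ge2$.  There
are a pattern on $N=O(M\log^{10}M)$ cells and integers $o$ and $\Delta\ge1$
such that its census satisfies
\[
c(o+\Delta x)=T(x)\qquad(0\le x<L)
\]
and vanishes at all other weights.  Conversely, for all $L$ and $b$, some such
table requires $N\ge M/3-1$.
\end{theorem}

\begin{proof}
Let $\beta=\lceil\log b\rceil$ and
$\rho=\max(2,\beta+\lceil\log L\rceil)$, so that $2^\rho\le4M$.  Apply
Proposition~\ref{prop:sets} to
\[
S=\{2^\beta x+j:\ \text{bit $j$ of $T(x)$ is }1\}.
\]
Multiply by the function of Lemma~\ref{lem:exp}, and sum out the low $\beta$
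bits by Lemma~\ref{lem:sum}.  The result equals $T(x)$ at $2^\beta x$ and
vanishes elsewhere.  The height has increased by $3$.

For the converse, consider patterns with a nonzero census.  A node of height
$h$ is unconditioned or has one of $2^h+1$ differences, which makes at most
$2^{h+1}$ choices.  Since $\sum_{h\ge1}(h+1)2^{-h}=3$, there are at most
$2^{3N}$ such patterns on $N$ cells, and at most $2^{3N+1}$ on $N$ or fewer.
At least $2^{M-2}$ tables have $T(0)$ and $T(L-1)$ both nonzero, and distinct
tables of this kind need distinct censuses.  Hence $3N+1\ge M-2$ for one of
them.
\end{proof}

\begin{corollary}[Every integer is a count]
\label{cor:int}
There is a constant $c>0$ such that, for all large $n$, every integer in
$[0,2^{cN/n^{10}})$ equals $k(C)$ for some coefficient set $C$ on $n$
variables.
\end{corollary}

\begin{proof}
Take $L=1$ in Theorem~\ref{thm:univ}, and pad the pattern to height $n$ with
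rigid blocks.
\end{proof}

No count exceeds $2^N$, so the exponent is optimal up to the factor $n^{10}$.
The contrast with the closed forms of~\cite{thornton2026} is sharp.  Their
nonzero values have no prime factor above $N$, whereas a general count can be
any prime of up to $cN/n^{10}$ bits.  Likewise, no shape property such as
unimodality along the support carries over from free blocks to general
censuses.

\subsection{Cost of the Construction}
\label{sec:build}

All the proofs above are effective.  Each binary convolution or product,
including those used for padding, creates its own node of the final block
tree, and each elementary pattern occupies its own block.  Translations and
stretches change only the recorded offset and type, which have $O(n)$ bits.
Splitting the set in Proposition~\ref{prop:sets} takes near-linear time per
level.  A pattern on $N$ cells derived in this way is therefore written down
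in time $\tilde O(N)$.

\section{The Cost of Exact Counting}
\label{sec:quad}

A census has about $N$ entries of about $N$ bits each.  The next theorem puts
both dimensions to work.  One list of inputs is indexed by the position in the
census, and a second list is stored in the residues of its entries modulo
different primes.

\subsection{Counting Accepted Pairs}

A \emph{branching program} is a directed acyclic graph with a start node, an
accepting sink and a rejecting sink.  Each other node tests one input bit and
has one outgoing edge for each value.  Bits may be tested repeatedly and in
any order.  The size is the number of nodes.

\begin{theorem}[All pairs in one count]
\label{thm:pairs}
Let $u_0,\dots,u_{L-1}$ and $v_0,\dots,v_{L-1}$ be bit strings of length at
most $s$, where $L,s\ge2$, and let $\Pi$ be a branching program of size at
most $s$ that reads a pair $(u,v)$.  In deterministic time
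$L(s\log L)^{O(1)}$ one can construct a coefficient set $C$, with
$L\le N\le L(s\log L)^{O(1)}$, and primes $p_0,\dots,p_{L-1}$ such that for
every $y$
\[
k(C)\bmod p_y=\#\{x:\Pi\text{ accepts }(u_x,v_y)\}.
\]
Given $k(C)$, all these residues are found within the same time bound.
\end{theorem}

\begin{proof}
Let $w=\lceil\log s\rceil$, and add isolated nodes until $\Pi$ has $2^w$
nodes.  Consider the map that moves each node testing a bit of $u$ along the
edge selected by $u_x$, and fixes all other nodes.  Let $A_x$ be its $0/1$
transition matrix.  Define $B_y$ in the same way from $v_y$.  The product
$A_xB_y$ advances the computation by at least one edge unless it has reached a
sink.  Hence the $(\mathrm{start},\mathrm{accept})$ entry of $(A_xB_y)^{2^w}$
is $1$ if $\Pi$ accepts $(u_x,v_y)$, and $0$ otherwise.

Let $p_0,\dots,p_{L-1}$ be the first $L$ primes above $L$.  They are
$O(L\log L)$ and are found by a sieve.  Let $B$ be the integer matrix with
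entries in $[0,\prod_yp_y)$ such that
\[
B\equiv B_y\pmod{p_y}\quad\text{for all }y.
\]
Chinese remaindering, and reduction of an integer modulo all the $p_y$, take
time near-linear in the total bit length~\cite[Ch.~10]{vzgg2013}.  Choose
$\beta$ with $2^\beta=O(L\log L)$ so that $2^\beta$ is at least $L$ and at
least the bit length of every entry of $B$.  Put $A_x=0$ for
$L\le x<2^\beta$.

Let $\rho=\beta+3w$.  Read an integer in $[0,2^\rho)$ as a tuple
$(x,i_1,i_2,i_3)$, with $x$ in the low $\beta$ bits and three node indices
above it.  Say that a family of matrices $(R_x)$ has a given type if all six
functions
\[
(x,i_1,i_2,i_3)\mapsto R_x[i_\mu,i_\nu],\qquad\mu\ne\nu,
\]
have that type.  Let $(r,\sigma)$ be the type from
Proposition~\ref{prop:sets}.

The family $(A_x)$ has type $(r,\sigma)$, since its entries are $0$ or $1$.
For the constant family $(B)$, start from the $0/1$ function that gives bit
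$x$ of $B[i_\mu,i_\nu]$.  Multiply by $2^x$ using Lemma~\ref{lem:exp}, then
sum out $x$ and repeat the sum over all $x$ using Lemma~\ref{lem:sum}.  So
$(B)$ has type $(r+2,\sigma+2)$.

If $(R_x)$ and $(R'_x)$ have type $(r',\sigma')$ with $r'>\rho$, then
$(R_xR'_x)$ has type $(r'+2,\sigma'+2)$.  Indeed, let $i_\xi$ be the index
other than $i_\mu$ and $i_\nu$, multiply $R_x[i_\mu,i_\xi]$ by
$R'_x[i_\xi,i_\nu]$, and apply Lemma~\ref{lem:sum} to the bits of $i_\xi$.

One such product and $w$ squarings give the family $((A_xB)^{2^w})$.  Take its
function for $(\mu,\nu)=(1,2)$, and multiply by the indicator of
$i_1=\mathrm{start}$, $i_2=\mathrm{accept}$, $i_3=0$.  Let $C$ be the
resulting pattern.  Its height is $\beta+O(w+\log\rho)$, it is built in the
required time by Section~\ref{sec:build}, and
\[
k(C)=\sum_{x<L}(A_xB)^{2^w}[\mathrm{start},\mathrm{accept}].
\]
Modulo $p_y$, this is the number of $x$ for which $(u_x,v_y)$ is accepted.
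That number is at most $L<p_y$, so it equals the residue.
\end{proof}

\subsection{Consequences of a Faster Algorithm}

\begin{corollary}[Conditional optimality of the recursion]
\label{cor:quad}
Suppose that $k(C)$ can be computed in time $O(N^{2-\eps})$, where
$0<\eps<1$.  Then the models of a branching program of size $s$ on $m$
variables can be counted in time $2^{(1-\eps/2)m}(sm)^{O(1)}$, and the CNF
hypothesis is false.

If $k(C)$ can be computed in time $O(N^2/\log^aN)$ for every constant $a$,
then the models of polynomial-size branching programs can be counted in time
$O(2^m/m^a)$ for every constant $a$.
\end{corollary}

\begin{proof}
We may assume that $m$ is even and $s\ge m$.  List the $L=2^{m/2}$
assignments to each half of the variables, apply Theorem~\ref{thm:pairs}, and
add the residues.  Both time bounds follow from
$2^{m/2}\le N\le2^{m/2}s^{O(1)}$.  A CNF formula of any width has a branching
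program with one test per literal occurrence.
\end{proof}

In equivalence checking, $C$ is read from a known function.  Having its truth
table does not help, because a consistent function can be found, or shown not
to exist, in time $\tilde O(N)$.  To do so, run \eqref{eq:free}
and~\eqref{eq:cond} on supports only, using fast convolution, and then choose
attainable weights from the root downward.

The two applications of~\cite{thornton2026} are related there by a shared
algorithm.  For shallow netlists, Theorem~\ref{thm:pairs} relates them by a
reduction.

\begin{corollary}[Key counting]
\label{cor:keys}
Consider a locked netlist of size $z$ and depth $d$, with gates of fan-in at
most two and $\kappa$ key bits, together with $t\ge1$ oracle queries.  The
number of consistent keys can be recovered from a single Haar count with
$N\le2^{\kappa/2}(2^dzt)^{O(1)}$.  An $O(N^{2-\eps})$ algorithm for $k(C)$,
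with $0<\eps<1$, would count the keys in time
$2^{(1-\eps/2)\kappa}(2^dzt)^{O(1)}$.
\end{corollary}

\begin{proof}
Once a query is fixed, a net at depth $d$ has a branching program on the key
bits with at most $3^d$ tests.  It runs the program for one input of the gate
and, after each of the two outcomes, a copy of the program for the other.
Chain these programs over all outputs and queries, rejecting at any mismatch,
and split the key bits as in Corollary~\ref{cor:quad}.
\end{proof}

\section{Version Spaces with Few Coefficients}
\label{sec:few}

In this section $n$ is given in unary and $C$ is given as a list, so the input
may be exponentially shorter than the truth table.  A rigid block uses one
coefficient, and a switch of height $h$ uses $h$.  The pattern of
Lemma~\ref{lem:cnf}(a) is assembled from polynomially many of these, so it can
be listed in polynomial time.  Its version space has as many members as the
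formula has models.  Exact counting is therefore $\#\mathrm P$-hard in this
encoding.  The next theorem shows that even a very coarse estimate is hard.

\begin{theorem}[Entropy gap]
\label{thm:gap}
Fix $0<\eps<1$.  Let a function $f$ of $n$ variables be given by a decision
tree in the variable order of the transform, and let $C$ list some of its
modified-Haar coefficients.  It is NP-hard to distinguish $k(C)=1$ from
$k(C)\ge2^{N-N^\eps}$.
\end{theorem}

\begin{proof}
Let $\varphi$ be a CNF formula on $\rho$ variables.

\emph{The trigger.}  Add a variable $x_\rho$, add the literal $\neg x_\rho$ to
every clause, and add the clauses $x_j\Rightarrow x_\rho$ for $j<\rho$.  The
models of the new formula are $0$ and the integers $2^\rho+x$ with $x$ a model
of $\varphi$.  By Lemma~\ref{lem:cnf}(a), their indicator $F$ has type
$(r,\sigma)$ with $r=\rho+4$ and $\sigma=O(\log|\varphi|)$.

The \emph{trigger} is the pattern for $F\ast\one_{[0,2^r)}$, of height
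$h=r+\sigma+1$.  Its least weight is attained by exactly one filling.  If
$\varphi$ is unsatisfiable, every filling exceeds that weight by less than
$2^{r+\sigma}=2^{h-1}$.  If $\varphi$ is satisfiable, then $F(x)=1$ for some
$x\in[1,2^r]$, and some filling exceeds it by exactly $2^{h-1}$.

\emph{The amplifiers.}  Let $Q_1$ be a block of four cells with an
unconditioned root, a switch on the left and a rigid block on the right.  It
has two fillings, of weights $1$ and $3$.  Form $Q_{i+1}$ by placing $Q_i$ to
the left of an unconstrained block of the same size, with difference $1$ at
the root.  By induction, $Q_i$ has $2^{i+1}$ cells, one filling of weight $1$,
exactly
\[
\mu_i=\prod_{j=2}^{i}\binom{2^j}{2^{j-1}}
\]
fillings of weight $1+2^i$, and no others.  The $j$th factor is at least
$2^{2^j-j-1}$, so $\log\mu_i\ge2^{i+1}-n^2$ whenever $i\le n-2$.

\emph{The instance.}  For $n\ge h+1$, cut the truth table by unconditioned
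nodes into blocks of heights $n-1,n-2,\dots,h$ and one more of height $h$.
The first block holds $Q_{n-2}$ with all differences negated, which
complements its fillings.  The next blocks hold $Q_{n-3},\dots,Q_{h-1}$, and
the last holds the trigger.  Let $f$ take the unique heaviest filling on the
first block and the unique lightest filling on each of the others.  Let $C$
consist of this pattern and the value of $H_0$ on $f$.

Relative to $f$, a consistent function loses weight $0$ or $2^{n-2}$ on the
first block, and gains the same amount on the rest.  If the loss is $0$, the
function is $f$.  The remaining amplifiers can gain at most
\[
\sum_{i=h-1}^{n-3}2^i=2^{n-2}-2^{h-1}.
\]
A loss of $2^{n-2}$ therefore requires the trigger to gain at least $2^{h-1}$.
So $k(C)=1$ if $\varphi$ is unsatisfiable.  If $\varphi$ is satisfiable, the
trigger can gain exactly $2^{h-1}$ while every amplifier changes its weight.
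Then $k(C)\ge2$ and
\[
\log k(C)\ge\sum_{i=h-1}^{n-2}\log\mu_i\ge N-2^h-n^3 .
\]
A suitable $n=O_\eps(h)$ makes $2^h+n^3\le N^\eps$.

\emph{The size of the input.}  The list $C$ is produced in polynomial time.
On each amplifier, $f$ is constant except at one known cell.  The trigger is
tiled by polynomially many switches and rigid blocks.  Their states in $f$ are
found by descending through the derivation from the argument $0$, undoing
translations on the way.  A product passes its argument to both factors.  The
top convolution splits $0$ as $0+0$.  Every other convolution in the
derivation has at most one valid split, which is either forced by a factor
$\delta_0$ or read from the sign or the binary digits of the argument.  Thus
$f$ is constant on each of polynomially many dyadic blocks that partition the
truth table and are computable in polynomial time.  These blocks are the
leaves of the required decision tree.
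\end{proof}

In terms of equivalence checking, the two cases are a proof of equivalence and
a match that supplies at most $N^\eps$ of the $N$ bits needed for one.  The
same construction fixes the exponent for recognizing the first case.

\begin{corollary}[Deciding uniqueness]
\label{cor:unique}
Whether $k(C)=1$ can be decided in time $\tilde O(N)$.  Under the CNF
hypothesis, it cannot be decided in time $N^{1-\eps}(n+|C|)^{O(1)}$ for any
$\eps>0$.
\end{corollary}

\begin{proof}
For the upper bound, run the recursion with fast convolution, replacing every
entry above $2$ by $2$ after each step.  This determines $\min(k(C),2)$.  For
the lower bound, take $n=h+1$ in the preceding proof.  Then
$N=2^\rho|\varphi|^{O(1)}$, and $k(C)=1$ exactly when $\varphi$ is
unsatisfiable.
\end{proof}

\section{Discussion}
\label{sec:disc}

\subsection{Status of the Counting Problem}

Under the CNF hypothesis, the exponent of $N$ is now determined for two tasks.
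It is $2$ for the exact count and $1$ for deciding whether the coefficients
identify the function.  The recursion of~\cite{thornton2026} attains both, the
second after truncating its entries.  The first exponent needs only the weaker
assumption about counting for branching programs.  Theorem~\ref{thm:univ},
Corollary~\ref{cor:int} and the reductions themselves need no assumption.

\subsection{Scope and What Remains}

The lower bounds on running time are conditional and concern the worst case.
The hard instances interleave conditioned and unconditioned nodes, so they say
nothing against the product formula for ancestor-closed sets, which covers
coefficients collected low-order-first.

The quadratic bound reads residues of $k(C)$, so it applies to the exact count
and not to approximations of the entropy.  Its instances also use many
coefficients, and we do not prove it for short lists.  Corollary~\ref{cor:keys}
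reduces key counting to Haar counting, and is not a lower bound for key
counting.

The exponent $10$ in Theorem~\ref{thm:univ} has not been optimized.  We do not
know whether the logarithmic factor can be removed, or whether every integer
below $2^{cN}$ is the size of a Haar version space for some constant $c>0$.

\section{Conclusion}

The Haar recursion has only two operations, a convolution at an unconditioned
node and a pointwise product at a conditioned one.  These suffice to store any
table with polylogarithmic overhead, and then to evaluate a branching program
on all pairs drawn from two stored lists.  General Haar counts therefore lack
the arithmetic structure of the closed forms.  Unless counting for branching
programs admits an exponential saving over exhaustive search, the quadratic
exponent of the known algorithm cannot be lowered.

\end{document}
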